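\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{noitemsep}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\bc}{\bm c}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Testing weak optimality in interval linear programming with many equations: two fixed-parameter algorithms and matching hardness results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
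We study whether a given point is optimal for at least one scenario of an interval linear program with $N$ variables, $k$ equations and any number of inequalities. The algorithm of Rada, Hlad\'ik and Garajov\'a solves $2^k$ linear systems. We show that $2^{\min\{k,N-1\}}$ systems suffice after polynomial preprocessing. A second algorithm is polynomial in both $k$ and $N$. It is exponential only in the numbers of uncertain columns, uncertain costs, active sign constraints and inequalities. If any one of these four numbers is left unbounded, the problem is strongly NP-hard. A running time subexponential in $k$ or in $N$ would imply $\mathrm{FPT}=\mathrm{W}[1]$, and a base smaller than $2$ would beat exhaustive search for cliques in hypergraphs.
\end{abstract}

\section{Introduction}

This paper is concerned with the following question:

``\emph{Can the coefficients of a linear program be chosen from prescribed intervals so that a prescribed point becomes optimal?}''

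Rada, Hlad\'ik and Garajov\'a \cite{RHG} proved that the question is NP-hard, and that it can be decided by solving $2^k$ linear systems, where $k$ is the number of equations. We strengthen both results. Writing $N$ for the number of variables, we have three goals:
\begin{itemize}
\item to replace $2^k$ by $2^\kappa$, where $\kappa\le\min\{k,N-1\}$ is computable in polynomial time (Theorem~\ref{thm:main}),
\item to give an algorithm whose exponential factor depends on neither $k$ nor $N$, but only on the numbers of uncertain columns, uncertain costs, active sign constraints and inequalities (Theorem~\ref{thm:columns}),
\item to show that none of these four numbers can be omitted, and that a smaller base in the first bound would speed up the search for cliques in hypergraphs (Theorems~\ref{thm:np} and~\ref{thm:exponent}).
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:notation} fixes the notation and states the problem. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:example} shows the idea of the first algorithm on an example. The known tools are collected in Section~\ref{sec:aux}.

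The hardness results are proved in Section~\ref{sec:hard}, and the algorithms follow in Section~\ref{sec:alg}. Together they determine the parameterized complexity of the problem for every combination of the six numbers mentioned above (Corollary~\ref{cor:dichotomy}). In particular, a program with logarithmically many variables can be tested in polynomial time, however many constraints it has.

\subsection{Notation and the problem}\label{sec:notation}

Bold symbols denote intervals, interval vectors and interval matrices, for example $\bA=\{A:\underline A\le A\le\overline A\}$. Such an object is \emph{crisp} if it has exactly one element, and \emph{uncertain} otherwise. The $i$th row of $\bA$ is $\bA_i$. We write $[k]=\{1,\dots,k\}$, $e_j$ for the $j$th unit vector, and $e$ for the vector of ones. Sums of sets are Minkowski sums, and $\R P=\{\eta p:\eta\in\R,\ p\in P\}$.

\begin{definition}[Weak optimality]
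Let $\bA$ ($k\times N$) and $\bB$ ($\ell\times N$) be interval matrices, $N\ge1$. Let $\ba,\bb,\bc$ be interval vectors of lengths $k,\ell,N$, and let $J\subseteq[N]$. A \emph{scenario} is a choice of $A\in\bA$, $B\in\bB$, $a\in\ba$, $b\in\bb$, $c\in\bc$. The \emph{interval linear program} with these data is the family of the programs
\begin{equation}\label{eq:lp}
\min\ c\T x\quad\text{s.t.}\quad Ax=a,\quad Bx\ge b,\quad x_j\ge0\ \ (j\in J)
\end{equation}
over all scenarios. A point $x$ is \emph{weakly feasible} (\emph{weakly optimal}) if it is feasible (optimal) in \eqref{eq:lp} for some scenario.
\end{definition}

This is the general model of \cite{RHG}, with the free and the nonnegative variables collected in one vector. We consider the same two problems.

\paragraph{The problems}
\begin{enumerate}[label=(P\arabic*),leftmargin=*,topsep=0pt]
\item Given an interval linear program and a point $x$, decide whether $x$ is weakly optimal.
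\item Solve (P1), and in the positive case return a scenario for which $x$ is optimal.
\end{enumerate}

The input is rational and $L$ denotes its binary length. A problem is \emph{fixed-parameter tractable} in a parameter $\pi$ if it can be solved in time $f(\pi)L^{O(1)}$ for a computable function $f$. All our algorithms are deterministic.

\begin{definition}[Parameters]
Let $Z=\{j\in J:x_j=0\}$ be the set of active sign constraints. Besides $k$, $N$ and $\ell$, we use
\begin{itemize}
\item the number $n_A$ of uncertain columns of the matrix $\binom{\bA}{\bB}$,
\item the number $n_c$ of uncertain entries of $\bc$,
\item the number $n_0=|Z|$.
\end{itemize}
We put $q=n_A+n_c+n_0+\ell$. Uncertain right-hand sides are not counted in $q$.
\end{definition}

\subsection{Related work}\label{sec:related}

Li, Liu and Li \cite{LLL} proposed a polynomial test that fixes one scenario of the constraints in advance. It was shown to be incorrect in \cite{RHG}, and to our knowledge the bound $2^k$ of that paper has not been improved since. Weak optimality of a program, as opposed to a point, was studied in \cite{GH}, and transportation problems in \cite{GR}. Buchheim and Duer \cite{BD} treat a related inverse problem with a fixed matrix and affinely dependent costs and right-hand sides. The standard tests of weak solvability of interval linear systems also enumerate the signs of the free unknowns \cite{Fiedler,Hla}.

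For fixed $N$, a polynomial bound is easy to derive from \cite{RHG}. At most $N$ equations need a nonzero multiplier, so $\binom kN2^N$ systems suffice when $k\ge N$. The degree of this polynomial grows with $N$, whereas in Theorem~\ref{thm:main} it does not.

We borrow several ideas. The linearization of a row whose multiplier has a known sign is taken from \cite{RHG}. Our splitting of the equations rests on Rado's theorem \cite{Rado} and is a matroidal decomposition of Dulmage--Mendelsohn type, see \cite{Murota}. (The maximum rank in an interval matrix without side conditions was determined in \cite{Rubei}.) The second algorithm combines the greedy principle of Edmonds \cite{Edmonds} with Ueing's idea of reversing the active constraints of a reverse convex program \cite{Ueing}, see also \cite{HJ}.

We do not base any lower bound on the Exponential Time Hypothesis, since refutations of it were announced in 2026, see \cite{MIT}. We reduce from clique problems instead, using the usual binary encoding of vertices. For running-time bounds derived from parameterized assumptions, see \cite{ADF,Molter}.

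\subsection{Why more equations can make the test easier}\label{sec:example}

\begin{example}
The counterexample in \cite{RHG} uses the point $x=(1,1)\T$ and the equation $[0,2]x_1+[0,2]x_2=2$. The rows satisfied by $x$ form the segment $P$ with endpoints $(2,0)$ and $(0,2)$. The equation contributes the set $\R P$ to the dual constraints. This set is the union of the first and the third quadrant, so no single row can represent it.

Now let the equation occur $k\ge2$ times, with independent coefficients. Orthant decomposition distinguishes $2^k$ cases. However, $\R P+\R P$ is the whole plane, and the same plane is spanned if the first row is fixed to $(2,0)$ and the second to $(0,2)$. Hence these equations need no case distinction.
\end{example}

We shall see that in every program all but at most $N-1$ equations can be fixed in advance in this way.

\section{Auxiliary results -- duality and independent transversals}\label{sec:aux}

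For the given point $x$, define the polytopes
\[
P_i=\{p\in\R^N:p\T\in\bA_i,\ p\T x\in\ba_i\},\qquad
Q_i=\{p\in\R^N:p\T\in\bB_i,\ p\T x\in\bb_i\}.
\]
They consist of the normals with which a constraint can be active at $x$. Put
\[
K=\{s\in\R^N:s\ge0,\ s_j=0\text{ for }j\notin Z\}.
\]

Weak feasibility can be checked row by row in polynomial time, so we assume that $x$ is weakly feasible. Then every $P_i$ is nonempty. An inequality with $Q_i=\emptyset$ is never active at $x$. We fix any realization of it that $x$ satisfies and then ignore it, which does not affect the optimality of $x$. Thus we also assume that every $Q_i$ is nonempty.

The next lemma restates the characterization used in \cite{RHG}.

\begin{lemma}\label{lem:kkt}
The point $x$ is weakly optimal if and only if some $c\in\bc$ has a representation
\begin{equation}\label{eq:kkt}
c=\sum_{i=1}^k y_ip_i+\sum_{i=1}^\ell z_ip_i'+s,\qquad
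p_i\in P_i,\ \ p_i'\in Q_i,\ \ y\in\R^k,\ \ z\ge0,\ \ s\in K.
\end{equation}
A witnessing scenario is then given by the cost $c$, the rows $p_i,p_i'$ and the right-hand sides $x\T p_i$, $x\T p_i'$.
\end{lemma}

\begin{proof}
In the scenario described, $x$ is feasible and all rows are active. So \eqref{eq:kkt} expresses dual feasibility and complementary slackness, and $x$ is optimal. Conversely, let $x$ be optimal in some scenario and take a dual optimal solution $(y,z)$. This gives \eqref{eq:kkt}, except that inactive inequality rows need not lie in $Q_i$. They have $z_i=0$ and can be replaced by arbitrary points of $Q_i$.
\end{proof}

\begin{remark}\label{rem:systems}
Take $x=0$, $\ba=0$ and $\bb=0$. By Lemma~\ref{lem:kkt}, $x$ is weakly optimal if and only if the interval system
\begin{equation}\label{eq:system}
(\bA\T y+\bB\T z)_j=\bc_j\ \ (j\notin J),\qquad
(\bA\T y+\bB\T z)_j\le\bc_j\ \ (j\in J),\qquad z\ge0
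\end{equation}
is \emph{weakly solvable}, that is, solvable for some choice of its coefficients. The system has $k$ free unknowns, $\ell$ nonnegative unknowns and $N$ constraints apart from $z\ge0$. Among these constraints, $n_0$ are inequalities, $n_A$ have an uncertain left-hand side and $n_c$ have an uncertain right-hand side.
\end{remark}

\begin{lemma}[Rado \cite{Rado}, Edmonds \cite{Edmonds}; see {\cite[Chapter 41]{SchCO}}]\label{lem:rado}
Let $X_1,\dots,X_k\subseteq\mathbb Q^N$ be finite sets. The largest number of linearly independent vectors that can be selected, at most one from each $X_i$, equals
\[
\min_{S\subseteq[k]}\Bigl(\dim\lin\bigcup_{i\in S}X_i+k-|S|\Bigr).
\]
A largest selection can be found in polynomial time.
\end{lemma}

We also use two other standard facts. An integer-valued submodular function that can be evaluated in polynomial time can be minimized in polynomial time \cite[Chapter 45]{SchCO}. Every nonempty face of a rational polyhedron contains a point whose size is bounded by a fixed polynomial in the size of the defining system \cite[Chapter 10]{SchLP}.

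\section{Hardness proofs}\label{sec:hard}

By Remark~\ref{rem:systems}, it is enough to construct systems of the form \eqref{eq:system}. Both reductions use a familiar device: for $\theta\ge0$, the interval equation $\sum_i[-1,1]\,y_i=\theta$ holds for some choice of coefficients exactly when $\|y\|_1\ge\theta$.

\begin{theorem}\label{thm:np}
The problem \textup{(P1)} is strongly NP-hard in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $n_A=1$ and $n_0=\ell=0$,
\item $n_A=1$ and $n_c=\ell=0$,
\item $n_A=1$ and $n_c=n_0=0$,
\item $n_c=n_0=\ell=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a CNF formula with $\nu$ variables whose clauses are nonempty and contain no variable twice. For a clause $C$, let $g_C\in\{-1,0,1\}^\nu$ record the signs of its literals. An assignment $y\in\{-1,1\}^\nu$ satisfies $C$ if and only if $g_C\T y\ge2-|C|$. Consider the conditions
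\begin{equation}\label{eq:sat}
y_i\in[-1,1]\ \ (i\in[\nu]),\qquad
g_C\T y\in[2-|C|,|C|]\ \ \text{for all }C,
\end{equation}
together with the equation $\sum_i[-1,1]\,y_i=\nu$. The equation and the bounds on $y_i$ force $y\in\{-1,1\}^\nu$. Hence the solutions are exactly the satisfying assignments.

It remains to write \eqref{eq:sat} in four ways. For (i), read each condition as an equation with an interval right-hand side. For (ii), write it as two crisp inequalities. For (iii), turn these inequalities into equations with nonnegative slack unknowns. For (iv), add a free unknown $y_0$ and the equation $y_0=1$, and write each condition $g\T y\in\bm\gamma$ as $g\T y-\bm\gamma y_0=0$. In all four cases the data are integers of absolute value at most $\nu$.
\end{proof}

The next reduction keeps the number of variables close to the number of equations. An \emph{$r$-clique} of an $h$-uniform hypergraph is a set of $r$ vertices all of whose $h$-element subsets are edges.

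\begin{lemma}\label{lem:clique}
Fix $h\ge2$. Given an $h$-uniform hypergraph on $\nu$ vertices and an integer $r$ with $h\le r\le\nu$, one can construct in polynomial time an instance of \textup{(P1)} with
\[
k=r\lceil\log_2\nu\rceil,\qquad N=k+\binom rh+1,\qquad \ell\le\binom rh\nu^h,\qquad n_A=1,\qquad n_c=n_0=0,
\]
whose answer is positive if and only if the hypergraph has an $r$-clique.
\end{lemma}

\begin{proof}
Let $\lambda=\lceil\log_2\nu\rceil$ and give the vertices distinct codes in $\{-1,1\}^\lambda$. Divide the $k=r\lambda$ coordinates into $r$ blocks of length $\lambda$. Let $I\subseteq[r]$ have $h$ elements, and let $\varphi$ be a bijection from $I$ onto an edge. Define $g_{I,\varphi}\in\R^k$ by placing the code of $\varphi(i)$ in block $i$ for $i\in I$, and zeros in the other blocks. Put $\beta=\binom{r-1}{h-1}$ and consider the system
\[
\sum_\varphi z_{I,\varphi}=1\ \ \text{for all }I,\qquad
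y-\sum_{I,\varphi}z_{I,\varphi}\,g_{I,\varphi}=0,\qquad
\sum_{j=1}^k[-1,1]\,y_j=k\beta,\qquad z\ge0.
\]
It has the required parameters.

Given a clique $v_1,\dots,v_r$, put $z_{I,\varphi}=1$ if $\varphi(i)=v_i$ for all $i\in I$, and $z_{I,\varphi}=0$ otherwise. Each block belongs to $\beta$ sets $I$. So $|y_j|=\beta$ for all $j$, and the system is weakly solvable.

Conversely, take a solution. Each $y_j$ is a sum of $\beta$ convex combinations of the numbers $\pm1$, so $|y_j|\le\beta$. The interval equation therefore forces $y=\beta\sigma$ with $\sigma\in\{-1,1\}^k$. It follows that every $g_{I,\varphi}$ with $z_{I,\varphi}>0$ agrees with $\sigma$ on the blocks in $I$. Hence block $i$ of $\sigma$ is the code of a vertex $v_i$, and the map $i\mapsto v_i$ takes every $I$ bijectively onto an edge. As $h\ge2$, the vertices $v_i$ are distinct, and they form a clique.
\end{proof}

\begin{theorem}\label{thm:exponent}
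Let $\pi$ stand for either $k$ or $N$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \textup{(P1)} can be solved in time $2^{\pi/\omega(\pi)}L^{O(1)}$ for a computable, nondecreasing, unbounded function $\omega\ge1$, then $\mathrm{FPT}=\mathrm{W}[1]$.
\item If \textup{(P1)} can be solved in time $2^{(1-\varepsilon)\pi}L^{O(1)}$ for some $\varepsilon\in(0,1)$, then for every $h\ge2$ and every sufficiently large fixed $r$, the existence of an $r$-clique in an $h$-uniform hypergraph on $\nu$ vertices can be decided in time $O(\nu^{(1-\varepsilon/2)r})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use Lemma~\ref{lem:clique} with $h=2$. Then $\pi\le N\le r^2(\lceil\log_2\nu\rceil+1)$. If $\omega(\pi)\ge r^2$, then $2^{\pi/\omega(\pi)}\le4\nu$. Otherwise $\pi$ is bounded by a computable function of $r$. So the clique problem is fixed-parameter tractable in $r$. This problem is W[1]-complete \cite{DF}.

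(b) For fixed $r$ and $h$ we have $2^\pi\le2^N=O(\nu^r)$ and $L=O(\nu^{h+1})$. The total time is $O(\nu^{(1-\varepsilon)r+C(h+1)})$, where $C$ does not depend on $r$. Take $r\ge2C(h+1)/\varepsilon$.
\end{proof}

The conclusion of (b) would contradict the hyperclique hypothesis of \cite{LVW}, according to which time $\nu^{r-o(1)}$ is needed whenever $r>h\ge3$. For $\pi=k$, the premise of (b) would also improve the base $2$ for satisfiability of CNF formulas of unbounded width, because $k=\nu$ in the first three cases of Theorem~\ref{thm:np}.

\section{Algorithms for (P2)}\label{sec:alg}

We first find the equations that can be fixed in advance. This gives the bound $2^{\min\{k,N-1\}}$ directly. It also reduces the dimension of the dual space, which the second algorithm needs.

\subsection{The first algorithm: fewer orthants}

For $S\subseteq[k]$, put
\[
V_S=\lin\bigcup_{i\in S}P_i,\qquad f(S)=\dim V_S-|S|.
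\]
The function $f$ is submodular. Its minimizers are therefore closed under union, and there is a unique largest one.

\begin{definition}
From now on, $S$ is the largest minimizer of $f$. The equations indexed by $T=[k]\setminus S$ are called \emph{essential}, and $\kappa=|T|$.
\end{definition}

\begin{lemma}\label{lem:split}
In polynomial time one can compute $S$, a subset $S_0\subseteq S$, and linearly independent vectors $p_i^*\in P_i$ for $i\in S_0\cup T$, such that
\begin{equation}\label{eq:fill}
\sum_{i\in S}\R P_i=\sum_{i\in S_0}\R P_i=\sum_{i\in S_0}\R p_i^*=V_S.
\end{equation}
Moreover, either $\kappa=0$ or $\kappa\le\dim V_{[k]}-\dim V_S-1$. In particular, $\kappa\le\min\{k,N-1\}$.
\end{lemma}

\begin{proof}
For each $i$ we compute a basis $X_i$ of $\lin P_i$ that consists of vertices of $P_i$. Start with $X_i=\emptyset$. Take a basis of the orthogonal complement of $X_i$, and minimize and maximize each of its vectors over $P_i$. If some optimal value is nonzero, add a corresponding optimal vertex to $X_i$ and repeat. Otherwise $P_i\subseteq\lin X_i$ and we stop. At most $N$ vertices are added, and each has polynomial size.

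Now $f$ can be evaluated in polynomial time. We find $S$ as the minimizer of the submodular function $S'\mapsto(k+1)f(S')-|S'|$. By Lemma~\ref{lem:rado} we can then select
\[
f(S)+k=\dim V_S+|T|
\]
linearly independent vectors $p_i^*\in X_i$ with distinct indices $i$. At most $\dim V_S$ of these indices lie in $S$, and at most $|T|$ lie in $T$. So both bounds are attained. Let $S_0$ be the set of selected indices in $S$. The vectors $p_i^*$, $i\in S_0$, form a basis of $V_S$, and hence
\[
V_S=\sum_{i\in S_0}\R p_i^*\subseteq\sum_{i\in S_0}\R P_i\subseteq\sum_{i\in S}\R P_i\subseteq V_S.
\]
This proves \eqref{eq:fill}.

If $T\ne\emptyset$, then $[k]$ is not a minimizer of $f$. Thus $\dim V_{[k]}-k\ge\dim V_S-|S|+1$, which is the claimed bound.
\end{proof}

\begin{definition}
For $\sigma\in\{-1,1\}^T$, the \emph{reduced testing system} is
\begin{subequations}\label{eq:test}
\begin{gather}
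\sum_{i\in S_0}y_ip_i^*+\sum_{i\in T}\sigma_iw_i+\sum_{i=1}^\ell w_i'+s\in\bc,\qquad s\in K,\label{eq:test:a}\\
w_i\T\in\eta_i\bA_i,\qquad x\T w_i\in\eta_i\ba_i,\qquad\eta_i\ge0\qquad(i\in T),\label{eq:test:b}\\
(w_i')\T\in z_i\bB_i,\qquad x\T w_i'\in z_i\bb_i,\qquad z_i\ge0\qquad(i\in[\ell]),\label{eq:test:c}
\end{gather}
\end{subequations}
with unknown scalars $y_i,\eta_i,z_i$ and unknown vectors $w_i,w_i',s\in\R^N$.
\end{definition}

The system is linear and has polynomial size. For example, since $\eta_i\ge0$, the first condition in \eqref{eq:test:b} means $\eta_i\underline A_i\le w_i\T\le\eta_i\overline A_i$.

\begin{theorem}\label{thm:main}
A weakly feasible point $x$ is weakly optimal if and only if \eqref{eq:test} is feasible for some $\sigma\in\{-1,1\}^T$. Consequently, after polynomial preprocessing, \textup{(P2)} is solved by means of
\[
2^\kappa\le2^{\min\{k,N-1\}}
\]
linear systems of polynomial size.
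\end{theorem}

\begin{proof}
``$\Rightarrow$'': Take a representation \eqref{eq:kkt}. By \eqref{eq:fill}, the vector $\sum_{i\in S}y_ip_i$ is a linear combination of the $p_i^*$ with $i\in S_0$. For $i\in T$, write $y_i=\sigma_i\eta_i$ with $\eta_i\ge0$, and put $w_i=\eta_ip_i$. Put $w_i'=z_ip_i'$. This gives a solution of \eqref{eq:test}.

``$\Leftarrow$'': Take a solution of \eqref{eq:test}. For $i\in S_0$, put $p_i=p_i^*$. For $i\in S\setminus S_0$, put $y_i=0$ and take any $p_i\in P_i$. For $i\in T$, put $y_i=\sigma_i\eta_i$. If $\eta_i>0$, let $p_i=w_i/\eta_i$, which lies in $P_i$ by \eqref{eq:test:b}. If $\eta_i=0$, then $w_i=0$ and any $p_i\in P_i$ will do. Define $p_i'$ from \eqref{eq:test:c} in the same way. Now \eqref{eq:test:a} is a representation \eqref{eq:kkt}, and Lemma~\ref{lem:kkt} provides the scenario.
\end{proof}

\begin{corollary}\label{cor:poly}
The problem \textup{(P2)} is fixed-parameter tractable in $N$, and it is polynomially solvable when $N=O(\log L)$. Weak solvability of an interval linear system \eqref{eq:system} with $N$ constraints can be decided by means of $2^{N-1}$ linear systems after polynomial preprocessing, for any number of free and nonnegative unknowns.
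\end{corollary}

For $k<N$ it can happen that $\kappa=k$, and then Theorem~\ref{thm:main} uses as many systems as \cite{RHG}. Theorem~\ref{thm:exponent} is evidence that this cannot be avoided by any algorithm with a smaller base. For decompositions of the present kind, the count is exactly optimal.

\begin{example}
Let $m=\min\{k,N-1\}\ge1$. Take free variables, no inequalities, $x=0$ and $\ba=0$. Let the $i$th row of $\bA$ be $(e_i+[-1,1]e_N)\T$ for $i\le m$, and let the other rows be zero. The crisp costs for which $x$ is weakly optimal form the set
\[
\{c:\ |c_N|\le|c_1|+\dots+|c_m|,\ \ c_j=0\text{ for }m<j<N\}.
\]
It contains the $2^m$ points $(\sigma,0,\dots,0,m)$ with $\sigma\in\{-1,1\}^m$, but no midpoint of two distinct such points. So it is not a union of fewer than $2^m$ convex sets. A system that is jointly linear in $c$ and its unknowns accepts a convex set of costs. Hence every list of such systems that is chosen independently of $c$, as \eqref{eq:test} is, must have at least $2^m$ members.
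\end{example}

\subsection{The second algorithm: many equations and many variables}

Now let both $k$ and $N$ be large. We no longer enumerate the signs of the multipliers. We enumerate certain patterns of primal directions instead, and each pattern produces a few candidate dual solutions. Recall that $q=n_A+n_c+n_0+\ell$. We use the convention $0^0=1$.

\begin{theorem}\label{thm:columns}
The problem \textup{(P2)} can be solved in time $6^q\,n_A^{n_A}L^{O(1)}$. If $x_j=0$ for every uncertain column $j$, and in particular for the systems \eqref{eq:system}, the time is $6^qL^{O(1)}$.
\end{theorem}

The proof takes up the rest of this subsection.

\paragraph{Reduction of the dimension.}
Replace the $i$th inequality by the equation $\bB_ix-\xi_i=\bb_i$. Here $\xi_i$ is a new nonnegative variable with cost $0$, and its value in the tested point is $0$. In \eqref{eq:kkt}, the coordinate of $\xi_i$ says exactly that the multiplier of the new equation is nonnegative. So the representations \eqref{eq:kkt} for the old and the new program correspond to each other.

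Next, apply Lemma~\ref{lem:split} to the new program and delete the equations in $S\setminus S_0$. By \eqref{eq:fill}, this does not change $\sum_i\R P_i$. A representation for the smaller program extends to the larger one with zero multipliers. We keep the notation $k,N,Z,K,P_i$ for the resulting program. It has no inequalities, and there are linearly independent vectors $p_i^*\in P_i$, $i\in[k]$.

Let $E$ consist of $Z$ and of the indices of the uncertain columns and the uncertain costs. Then $|E|\le q$, where $q$ refers to the original program. We identify $\R^E$ with the space of vectors that vanish outside $E$.

For $j\notin E$, the $j$th coordinate of \eqref{eq:kkt} is a crisp linear equation in $y$. If these equations are inconsistent, $x$ is not weakly optimal. Otherwise, their matrix arises from $(p_1^*,\dots,p_k^*)$ by deleting $|E|$ rows, so it has rank at least $k-|E|$. Their solutions can thus be written as
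\[
y(t)=y^0+Dt,\qquad t\in\R^d,\qquad d\le|E|\le q.
\]
Define
\[
W(t)=\bc-\sum_{i=1}^k y_i(t)P_i\subseteq\R^E,\qquad F=\{t\in\R^d:W(t)\cap K\ne\emptyset\}.
\]
The polytope $W(t)$ consists of the possible vectors of reduced costs. By Lemma~\ref{lem:kkt}, $x$ is weakly optimal if and only if $F\ne\emptyset$. For a given $t$, membership in $F$ is a linear system in $c,p_1,\dots,p_k$, and any solution gives a witnessing scenario. This settles the case $d=0$, so let $d\ge1$.

Once the signs of the $y_i(t)$ are prescribed, the condition $t\in F$ can be linearized as in \eqref{eq:test:b}. Hence $F$ is a finite union of projections of polyhedra, each described by a system of polynomial size. We can therefore compute an integer $M$ of polynomial length such that
\[
F'=\{t\in F:t\ge-Me\}
\]
is nonempty whenever $F$ is. The set $F'$ is a finite union of polyhedra bounded from below. If it is nonempty, it has a lexicographically smallest point.

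\paragraph{Patterns.}
Put
\[
C=\{u\in\R^E:u_j\ge0\text{ for }j\in Z\},\qquad H(t,u)=\max_{w\in W(t)}u\T w.
\]
Since $C$ is the dual cone of $K$ in $\R^E$ and $W(t)$ is compact and convex, the separation theorem gives
\begin{equation}\label{eq:sep}
t\in F\iff H(t,u)\ge0\ \text{ for all }u\in C.
\end{equation}
If $[\underline\beta_i,\overline\beta_i]$ is the range of $u\T p$ over $p\in P_i$, then
\begin{equation}\label{eq:H}
H(t,u)=\max_{c\in\bc}u\T c+\sum_{i=1}^k\max\{-\underline\beta_i\,y_i(t),\,-\overline\beta_i\,y_i(t)\}.
\end{equation}
In particular, $H$ is continuous and convex in $t$.

Let $E_1$ be the set of uncertain columns $j$ with $x_j\ne0$, and let $E_0=E\setminus E_1$. Then $|E_1|\le n_A$ and $Z\subseteq E_0$.

\begin{definition}
Let $u\in C$, and put $\rho_j=u_j/x_j$ for $j\in E_1$. The \emph{pattern} $\U(u)$ consists of the vectors
\begin{itemize}
\item $\sgn(u_j)\,e_j$, for each $j\in E_0$ with $u_j\ne0$,
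\item $\sum_{j\in E_1:\,\rho_j\ge\theta}x_je_j$, for each positive value $\theta$ among the ratios $\rho_j$,
\item $-\sum_{j\in E_1:\,\rho_j\le\theta}x_je_j$, for each negative value $\theta$ among the ratios $\rho_j$.
\end{itemize}
\end{definition}

A pattern is a subset of $C$ with at most $|E|$ elements. It depends only on the signs of the $u_j$ with $j\in E_0$, and on the signs and the order of the ratios. So all patterns are obtained from vectors $u\in C$ with $u_j\in\{-1,0,1\}$ on $E_0$ and with integer ratios between $-|E_1|$ and $|E_1|$. The number of these vectors is at most
\begin{equation}\label{eq:count}
3^{|E_0|}(2|E_1|+1)^{|E_1|}\le3^q\,|E_1|^{|E_1|}.
\end{equation}

\begin{lemma}\label{lem:greedy}
For every $u\in C$ there are numbers $\gamma_v>0$, $v\in\U(u)$, such that
\[
u=\sum_{v\in\U(u)}\gamma_vv\qquad\text{and}\qquad H(t,u)=\sum_{v\in\U(u)}\gamma_vH(t,v)\quad\text{for all }t.
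\]
\end{lemma}

\begin{proof}
Give $\sgn(u_j)e_j$ the coefficient $|u_j|$. Let $\theta_1<\theta_2<\cdots$ be the distinct positive ratios and put $\theta_0=0$. Give the vector belonging to $\theta_i$ the coefficient $\theta_i-\theta_{i-1}$, and treat the negative ratios symmetrically. This yields the first identity.

Each $P_i$ is the intersection of a box with a slab whose normal is $x$. Along an edge of $P_i$, some $N-1$ linearly independent constraints are tight, and at most one of them comes from the slab. So at most two coordinates vary along the edge, and they belong to uncertain columns. If two coordinates $j,j'$ vary, then a slab constraint is among the $N-1$. Thus $(x_j,x_{j'})\ne0$ and the edge is orthogonal to $x$, which implies that both $x_j$ and $x_{j'}$ are nonzero. Hence every edge of $P_i$ is parallel to one of the vectors
\begin{equation}\label{eq:edges}
e_j\quad(j\in E),\qquad e_j/x_j-e_{j'}/x_{j'}\quad(j,j'\in E_1).
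\end{equation}
The same holds for the box $\bc$. It holds for $W(t)$ too, because every edge of a Minkowski sum is parallel to an edge of a summand.

Let $\delta$ be one of the vectors \eqref{eq:edges}, so that $u\T\delta$ equals $u_j$ or $\rho_j-\rho_{j'}$. By the definition of the pattern, for every $v\in\U(u)$ the number $v\T\delta$ is zero or has the same sign as $u\T\delta$.

Now take a vertex $w$ of $W(t)$ that maximizes $u\T w$. The functional $u$ does not increase along any edge leaving $w$. By the previous paragraph, neither does any $v\in\U(u)$. So $H(t,v)=v\T w$ for all $v\in\U(u)$, and the second identity follows from the first.
\end{proof}

Let $\mathcal V$ be the union of all patterns, which is a finite set. By Lemma~\ref{lem:greedy}, it is enough to check \eqref{eq:sep} for $u\in\mathcal V$.

\paragraph{Reversing the constraints.}
The constraints $H(t,v)\ge0$ are not convex, but the opposite ones are. For a pattern $\U$ and a set $I\subseteq[d]$, consider the \emph{reversed system}
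\begin{equation}\label{eq:rev}
H(t,v)\le0\quad(v\in\U),\qquad t_j\le-M\quad(j\in I).
\end{equation}

\begin{lemma}\label{lem:reverse}
Suppose that $F'\ne\emptyset$, and let $t^*$ be its lexicographically smallest point. Then $t^*$ is the lexicographically largest solution of \eqref{eq:rev} for some $\U$ and $I$.
\end{lemma}

\begin{proof}
Choose $c\in\bc$ and a matrix $A$ with rows in the sets $P_i$ such that $s=c-A\T y(t^*)\in K$. With $G=-A\T D$, we have $s+G(t-t^*)\in W(t)$ for all $t$.

Call $u\in C$ \emph{tight} if $H(t^*,u)=0$. The function $H(t^*,\cdot)$ is sublinear, and it is nonnegative on $C$ by \eqref{eq:sep}. So the tight vectors form a convex cone. A tight $u$ satisfies $0\le u\T s\le H(t^*,u)=0$, and therefore
\begin{equation}\label{eq:subgrad}
H(t,u)\ge u\T G(t-t^*)\qquad\text{for all }t.
\end{equation}

Put $I=\{j:t_j^*=-M\}$ and
\[
\Gamma=\{\delta\in\R^d:\ v\T G\delta\ge0\text{ for all tight }v\in\mathcal V,\ \ \delta_j\ge0\text{ for }j\in I\}.
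\]
If $\delta\in\Gamma$, then $t^*+\theta\delta\in F'$ for small $\theta>0$. Indeed, the constraints of the tight vectors in $\mathcal V$ hold by \eqref{eq:subgrad}, and the bounds in $I$ hold by the definition of $\Gamma$. The remaining finitely many constraints are strict at $t^*$ and hold by continuity. By the choice of $t^*$, every $\delta\in\Gamma$ is thus lexicographically nonnegative.

Let $g_\varepsilon=(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)\T$. The cone $\Gamma$ is finitely generated. Hence, for all sufficiently small $\varepsilon>0$, we have $g_\varepsilon\T\delta\ge0$ on the whole of $\Gamma$. By the Farkas lemma,
\[
g_\varepsilon=G\T u_\varepsilon+\mu_\varepsilon,
\]
where $\mu_\varepsilon\ge0$ vanishes outside $I$, and $u_\varepsilon$ is a nonnegative combination of tight vectors. So $u_\varepsilon$ is tight. There are finitely many patterns, so $\U(u_\varepsilon)$ equals one pattern $\U$ along some sequence $\varepsilon\to0$. We consider only this sequence.

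By Lemma~\ref{lem:greedy}, $0=H(t^*,u_\varepsilon)$ is a combination of the nonnegative numbers $H(t^*,v)$, $v\in\U$, with positive coefficients. Therefore all $v\in\U$ are tight, and $t^*$ solves \eqref{eq:rev}.

Let $t$ be any solution of \eqref{eq:rev}. By \eqref{eq:subgrad}, $v\T G(t-t^*)\le0$ for all $v\in\U$, and so $u_\varepsilon\T G(t-t^*)\le0$. Also $t_j\le t_j^*$ for $j\in I$, and so $\mu_\varepsilon\T(t-t^*)\le0$. Adding these gives $g_\varepsilon\T(t-t^*)\le0$ for arbitrarily small $\varepsilon$. Hence $t$ is lexicographically at most $t^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:columns}]
For every pattern $\U$ and every $I\subseteq[d]$, compute the lexicographically largest solution of \eqref{eq:rev}, if there is one, and test whether it lies in $F$. If some candidate does, return the corresponding scenario. If none does, then $F'=\emptyset$ by Lemma~\ref{lem:reverse}. In that case $F=\emptyset$, and $x$ is not weakly optimal.

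By \eqref{eq:H}, the system \eqref{eq:rev} becomes linear after we introduce an upper-bounding unknown for each of the $k|\U|$ maxima of two affine functions. The lexicographic maximum of $t$ is found by at most $d$ successive linear programs. Their optimal sets are faces of one polyhedron of polynomial size, so all optimal values have polynomial size. Each candidate thus costs polynomial time. By \eqref{eq:count} and $d\le q$, there are at most $6^q|E_1|^{|E_1|}$ candidates. Finally, $|E_1|\le n_A$, and $E_1=\emptyset$ under the additional assumption of the theorem.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\Pi$ be a subset of the parameters $k,N,n_A,n_c,n_0,\ell$. If $\Pi$ contains $k$, or $N$, or all of $n_A,n_c,n_0,\ell$, then \textup{(P2)} is fixed-parameter tractable in the sum of the parameters in $\Pi$. In every other case, \textup{(P1)} is strongly NP-hard even when all parameters in $\Pi$ are at most $1$.
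\end{corollary}

\begin{proof}
The first part follows from Theorems~\ref{thm:main} and~\ref{thm:columns}; the case of $k$ is the result of \cite{RHG}. Any other $\Pi$ consists of at most three of the parameters $n_A,n_c,n_0,\ell$, so one of the cases of Theorem~\ref{thm:np} applies.
\end{proof}

\section{Conclusions}

Weak optimality of a given point can be tested with $2^{\min\{k,N-1\}}$ linear systems in place of $2^k$, because all but at most $N-1$ equations can be fixed in advance. The dependence on $k$ or $N$ cannot be made subexponential unless $\mathrm{FPT}=\mathrm{W}[1]$, and the base $2$ is optimal under the hyperclique hypothesis. With arbitrarily many equations and variables, the test is still fixed-parameter tractable in the total number of uncertain columns, uncertain costs, active sign constraints and inequalities. None of these four can be dropped unless $\mathrm P=\mathrm{NP}$. We do not know whether the factor $n_A^{n_A}$ in Theorem~\ref{thm:columns} can be replaced by $2^{O(n_A)}$.

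\end{document}
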